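# Weighted moment inequalities on Poisson spaces via entropy dissipation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moment inequalities of Gusakova, Sambale and Thäle for functionals of a general Poisson process are strengthened. For every $p\ge2$, the squared differences in these inequalities can be divided by weights built from $p$ and an arbitrary, possibly random, sub-probability density. A version for $r$-th powers, $1<r\le2$, is also obtained. In the quadratic case, and up to absolute constants, no larger deterministic weights are possible, and the best constant in the unweighted inequality is determined for every intensity measure. For functionals with a finite chaos expansion and an explicit choice of weights, the bound on the centred $L^p$-norm can be reversed with a constant depending only on the degree. An application to subgraph counts in random geometric graphs is included.

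## 1 Introduction

Let $\eta$ be a Poisson process with $\sigma$-finite intensity measure $\mu$ on a measurable space $\mathbb X$, and let $F=f(\eta)$ be integrable. The fluctuations of $F$ are commonly estimated through the costs $D_xF=f(\eta+\delta_x)-f(\eta)$ and $D^-_xF=f(\eta)-f(\eta-\delta_x)$ of adding and removing a point. Wu [19] and Bachmann and Peccati [3] obtained such estimates from a modified log-Sobolev inequality, and Houdré and Privault [11] from covariance identities. Gusakova, Sambale and Thäle [9, Theorem 4.1] proved that, for $p\ge2$,
$$
\|(F-\mathbb EF)_+\|_p\le\sqrt{2\kappa p}\,\|\sqrt{V^+}\|_p,\qquad V^+=\int(D_xF)_-^2\,\mu(dx)+\int(D^-_xF)_+^2\,\eta(dx),\tag{1.1}
$$
where $2\kappa=\sqrt e/(\sqrt e-1)=2.54\ldots$. Adamczak, Polaczyk and Strzelecki [2] independently found the same bound with another constant.

The factor $\sqrt p$ reflects Gaussian behaviour, and (1.1) has the wrong order already for a Poisson random variable. Put
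$$
\ell_p(z):=\min\{p,\,1+\log(1+z)\},\qquad k_p(\lambda):=\frac{p}{\ell_p(p/\lambda)},\qquad z\ge0,\ \lambda\in(0,\infty].
$$
For $F=\eta(B)$, the two sides of (1.1) differ by a factor of order $\sqrt{\ell_p(p/\mu(B))}$, which can be as large as $\sqrt p$. No change of the numerical constant repairs this.

Our aim is to remove this loss without further assumptions on $F$ or $\mu$. Let $\rho(x,\xi)\ge0$ be any measurable function of a point and a configuration with $\int\rho(x,\eta)\,\mu(dx)\le1$ almost surely. We prove that, for $p\ge2$,
$$
\|(F-\mathbb EF)_+\|_p\le\sqrt{18p}\,\big\|\sqrt{V^+_\rho}\big\|_p,\tag{1.2}
$$
where
$$
V_\rho^+:=\int\frac{(D_xF)_-^2}{1+p\rho(x,\eta)}\,\mu(dx)+\int\frac{(D^-_xF)_+^2}{\ell_p\big(p\rho(x,\eta-\delta_x)\big)}\,\eta(dx).
$$
This is a case of Theorem 4.1. That theorem also gives the constant $\sqrt{5p/2}$ for weights of the same order, so it contains (1.1). In addition, it allows $r$-th powers of the differences, $1<r\le2$, with $p^{1-1/r}$ in place of $\sqrt p$ and a constant depending on $r$. Sections 2 and 3 prepare the proof.

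Section 5 shows that (1.2) is optimal in three respects.

1. For every $\mu\ne0$, the best constant in (1.1) is $\sqrt{k_p(\mu(\mathbb X))}$ up to absolute factors.
2. Any deterministic weights for which an inequality of the form (1.2) holds are dominated by a constant multiple of ours.
3. If $F\in L^p$ has a chaos expansion of degree at most $m$, then for an explicit $\rho$ the resulting bound on $\|F-\mathbb EF\|_p$ is exact up to a factor $Cm^3$, uniformly in $p$, $\mu$ and $F$.

We do not claim that the numerical constants are best possible. Section 6 uses a configuration-dependent $\rho$ to treat subgraph counts in random geometric graphs.

Some related results and borrowed ideas should be mentioned. Tails of order $\exp(-ct\log t)$ are known from [3, 19] under almost sure bounds involving the differences. Bonnet and Gusakova [5] obtained the order $\exp(-ct^{1/m}\log t)$ for classes of U-statistics. For measures on $\mathbb R^n$, moment bounds with a gradient norm depending on $p$ are due to Adamczak, Bednorz and Wolff [1]. Trauthwein [18] bounds $r$-th moments of Poisson functionals by $r$-th powers of differences for $r\le2$.

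Our proof starts from a covariance identity, as in [11], and controls it by entropy dissipation, in the spirit of Otto and Villani [16]. The unweighted comparison of one-sided differences with $L^q$-dissipation appears in Li and Wang [15]. The new step is that the same dissipation also controls the weighted differences.

## 2 Entropy dissipation for Poisson functionals

We refer to [13] for background. We assume $\mu\neq0$, write $\mathsf N$ for the space of configurations, and take $\eta$ to be a countable sum of Dirac measures, which is no loss of generality. Throughout, $z_\pm:=\max\{0,\pm z\}$, $p\ge2$ and $q:=p/(p-1)$. The letters $c,C$ denote positive constants, which are absolute except in Section 6.

For a **Poisson functional** $F=f(\eta)$ we also write $D_xf(\xi)=f(\xi+\delta_x)-f(\xi)$. The **Mecke formula** states that, for measurable $g\ge0$,
$$
\mathbb E\int g(x,\eta-\delta_x)\,\eta(dx)=\mathbb E\int g(x,\eta)\,\mu(dx).\tag{2.1}
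$$
In particular, a property of $\mu\otimes\mathbb P$-almost all pairs $(x,\eta)$ almost surely holds for all pairs $(x,\eta-\delta_x)$ with $x\in\eta$.

The **Ornstein–Uhlenbeck semigroup** $(P_t)$ keeps each point with probability $e^{-t}$, adds an independent Poisson process of intensity $(1-e^{-t})\mu$, and averages. It acts as multiplication by $e^{-nt}$ on the $n$-th Wiener–Itô chaos. Its **Dirichlet form** is
$$
\mathcal E(G,H)=\mathbb E\int D_xG\,D_xH\,\mu(dx),
$$
defined on all $G\in L^2$ with $\mathcal E(G,G)<\infty$. For such $G$, for $H\in L^2$ and for $t>0$, one has (see [12, 13])
$$
\frac{d}{dt}\mathbb E[G\,P_tH]=-\mathcal E(G,P_tH),\qquad D_xP_tH=e^{-t}P_tD_xH.\tag{2.2}
$$

We use the following result of Chafaï [6], which is also the starting point of [9].

**Proposition 2.1 (Modified $\Phi$-Sobolev inequality).** *If $q\in(1,2]$ and $H\ge0$ is integrable, then*
$$
\mathbb EH^q-(\mathbb EH)^q\le\mathbb E\int\big(D_x(H^q)-qH^{q-1}D_xH\big)\,\mu(dx).
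$$

By convexity of $z\mapsto z^q$, the integrand is at most $q\,D_x(H^{q-1})\,D_xH$.

We call $H$ a **test functional** if it takes values in a compact subset of $(0,\infty)$ and $\|H\|_q=1$. We then put $H_t:=P_tH$ and
$$
J(t):=(p-1)\,\|H_t\|_q^{2-q}\,\mathcal E(H_t^{q-1},H_t).
$$

**Corollary 2.2 (Decay of the dissipation).** *For every test functional and every non-decreasing $\varphi\ge0$,*
$$
\int_0^\infty\varphi(t)J(t)\,dt\le\frac{p-1}2\int_0^\infty\varphi(t)e^{-t}\,dt.
$$

*Proof.* Let $y(t)=\mathbb EH_t^q$, so that $y(0)=1$ and $y(\infty)=(\mathbb EH)^q$. For $t>0$ the map $t\mapsto H_t$ is continuously differentiable in $L^2$, and its values stay in a compact subset of $(0,\infty)$. Hence $y'=-q\,\mathcal E(H_t^{q-1},H_t)$.

Proposition 2.1 gives $y-y(\infty)\le-y'$, and so $y(t)\le e^{-t}+(1-e^{-t})y(\infty)$. Since $z\mapsto z^{2/q}$ is convex, $y(t)^{2/q}-y(\infty)^{2/q}\le e^{-t}$. As $J=-\frac{p-1}2(y^{2/q})'$, this says that $\int_t^\infty J\le\frac{p-1}2e^{-t}$. The claim follows by integrating over the level sets of $\varphi$, which are half-lines. ∎

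## 3 Weighted $L^q$-estimates along the semigroup

A **density field** is a measurable function $\rho:\mathbb X\times\mathsf N\to[0,\infty)$ with $\int\rho(x,\eta)\,\mu(dx)\le1$ almost surely. No predictability is required. Given $\rho$ and $\varepsilon\in[0,1]$, define the **weights**
$$
a:=1+\varepsilon p\rho,\qquad b:=1+\varepsilon\min\{p-1,\log(1+p\rho)\}.\tag{3.1}
$$
For $\varepsilon=1$ these are the weights in (1.2). For a test functional $H$ let
$$
S_t:=\int a(x,\eta)\frac{(D_xH_t)_-^2}{H_t^2}\,\mu(dx)+\int b(x,\eta-\delta_x)\frac{(D^-_xH_t)_+^2}{H_t^2}\,\eta(dx).
$$

**Proposition 3.1 (Weighted $L^q$-estimate).** *For every test functional $H$ and every $s\ge2$,*
$$
\int_0^\infty\|H_tS_t^{1/s}\|_q\,dt\le C_{s,\varepsilon}\,p^{1/s},\qquad C_{s,\varepsilon}:=s\Big(\frac12+\frac45(s+3)\varepsilon\Big)^{1/s}.
$$

*Proof.* For $R\ge1$ put
$$
\Lambda(R):=\int_1^Rz^{-q}\,dz=(p-1)\big(1-R^{-1/(p-1)}\big).
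$$
Since $1<q\le2$ and $1-e^{-z}\ge(1-e^{-1})\min\{1,z\}$ for $z\geq0$, we have
$$
1-1/R\le\Lambda(R)\le\log R,\qquad\min\{p-1,\log R\}\le\tfrac85\Lambda(R).
$$
With $\gamma:=\frac85\varepsilon$ it follows that $a\le1+\gamma p\rho$ and $b\le1+\gamma\Lambda(1+p\rho)$. The function $z\mapsto\Lambda(e^z)$ is concave and vanishes at $0$. Hence $\Lambda(RR')\le\Lambda(R)+\Lambda(R')$ and $\Lambda(R^q)\le q\Lambda(R)$.

Fix $t>0$ and a pair $(x,\eta)$, at which $a$, $b$ and $\rho$ are evaluated. Write $h=H_t$, $h'=H_t+D_xH_t$ and
$$
u=(1-h/h')_+,\qquad v=(1-h'/h)_+,\qquad w=(p-1)(h'-h)(h'^{\,q-1}-h^{q-1}).
$$
If $R$ is the ratio of the larger to the smaller of $h,h'$, then
$$
w=\max\{h,h'\}^q\,(1-1/R)\,\Lambda(R).\tag{3.2}
$$

Suppose first that $h'\le h$. Then $h^qv^2\le w$ by (3.2). Since $D_xH\ge-H$, the second identity in (2.2) gives $D_xH_t\ge-e^{-t}H_t$, that is, $v\le e^{-t}$. Therefore
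$$
h^qav^2\le w+\gamma p\rho\,e^{-2t}h^q.
$$

Suppose next that $h'>h$. By (3.2), both $h'^{\,q}u^2$ and $h'^{\,q}u^2\Lambda(R)$ are at most $w$. From
$$
1+p\rho\le e^t\cdot R^q\cdot(1+p\rho e^{-t}R^{-q})
$$
we get $\Lambda(1+p\rho)\le t+q\Lambda(R)+p\rho e^{-t}R^{-q}$. As $h'^{\,q}R^{-q}=h^q$ and $u\le1$, this yields
$$
h'^{\,q}bu^2\le\big(1+\gamma(t+q)\big)w+\gamma p\rho\,e^{-t}h^q.
$$

In both cases $\rho$ is multiplied by $h^q=H_t^q$, which does not depend on $x$. We may thus use $\int\rho\,d\mu\le1$, and (2.1) gives
$$
\begin{aligned}
\mathbb E[H_t^qS_t]&=\mathbb E\int\big(h^qav^2+h'^{\,q}bu^2\big)\,d\mu\\
&\le\big(1+\gamma(t+q)\big)(p-1)\,\mathcal E(H_t^{q-1},H_t)+\gamma pe^{-t}\|H_t\|_q^q.
\end{aligned}
$$
Because $q\le2\le s$ and $\|H_t\|_q\le1$, Hölder's inequality shows that
$$
\|H_tS_t^{1/s}\|_q^s\le\|H_t\|_q^{s-q}\,\mathbb E[H_t^qS_t]\le\big(1+\gamma(t+q)\big)J(t)+\gamma pe^{-t}=:\widetilde J(t).
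$$

Let $r=s/(s-1)$. Corollary 2.2 and the identity $(p-1)q=p$ give
$$
\int_0^\infty e^{t/r}\widetilde J(t)\,dt\le\int_0^\infty e^{-t/s}\Big(\frac{p-1}2\big(1+\gamma(t+q)\big)+\gamma p\Big)dt\le\frac{sp}2\big(1+\gamma(s+3)\big).
$$
Finally, by Hölder's inequality in $t$,
$$
\int_0^\infty\widetilde J^{1/s}\,dt\le\Big(\int_0^\infty e^{-t/s}\,dt\Big)^{1/r}\Big(\int_0^\infty e^{t/r}\widetilde J\,dt\Big)^{1/s}\le C_{s,\varepsilon}\,p^{1/s}.\qquad∎
$$

## 4 Moment and concentration inequalities with weights

For $r\in(1,2]$ and positive measurable functions $a,b$ on $\mathbb X\times\mathsf N$, put
$$
V_r^+[a,b]:=\int\frac{(D_xF)_-^r}{a(x,\eta)^{r-1}}\,\mu(dx)+\int\frac{(D_x^-F)_+^r}{b(x,\eta-\delta_x)^{r-1}}\,\eta(dx).
$$
Let $V_r^-[a,b]$ be the same quantity for $-F$, and let $V_r[a,b]:=V_r^+[a,b]+V_r^-[a,b]$. For $r=2$ and the weights (3.1) with $\varepsilon=1$, we write $V_\rho^\pm$ and $V_\rho$.

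**Theorem 4.1 (Weighted moment bounds).** *Let $p\ge2$, $r\in(1,2]$, $s=r/(r-1)$ and $F\in L^1$. Let $\rho$ be a density field, $\varepsilon\in[0,1]$, and $a,b$ as in (3.1). Then*
$$
\|(F-\mathbb EF)_\pm\|_p\le C_{s,\varepsilon}\,p^{1/s}\,\big\|V_r^\pm[a,b]^{1/r}\big\|_p,\tag{4.1}
$$
$$
\|F-\mathbb EF\|_p\le C_{s,\varepsilon}\,p^{1/s}\,\big\|V_r[a,b]^{1/r}\big\|_p.\tag{4.2}
$$
*Here $C_{2,\varepsilon}=\sqrt{2+16\varepsilon}$, and $C_{s,\varepsilon}\le3s$ in general.*

*Proof.* We begin with the positive part. Write $W=V_r^+[a,b]$ and assume that $\|W^{1/r}\|_p<\infty$. Truncating $F$ at $\pm M$ does not increase $W$. By Fatou's lemma we may therefore assume that $|F|\le M$.

We have $b\le p$, and $a\le1+p$ outside the set $\{x:\rho(x,\eta)>1\}$, whose $\mu$-measure is at most $1$. By (2.1),
$$
\mathcal E(F,F)\le(2M)^{2-r}(1+p)^{r-1}\,\mathbb EW+4M^2<\infty.
$$
Hence (2.2) gives, for every test functional $H$,
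$$
\mathbb E[H(F-\mathbb EF)]=\int_0^\infty\mathcal E(F,H_t)\,dt.
$$
Using $yz\le y_-z_-+y_+z_+$ and (2.1), we obtain
$$
\mathcal E(F,H_t)\le\mathbb E\Big[H_t\Big(\int(D_xF)_-\frac{(D_xH_t)_-}{H_t}\,\mu(dx)+\int(D_x^-F)_+\frac{(D_x^-H_t)_+}{H_t}\,\eta(dx)\Big)\Big].
$$
Both quotients lie in $[0,1]$, so their $s$-th powers are bounded by their squares. We insert the factors $a^{-1/s}a^{1/s}$ and $b^{-1/s}b^{1/s}$ and apply Hölder's inequality to the two integrals jointly. Since $r/s=r-1$, this gives
$$
\mathcal E(F,H_t)\le\mathbb E\big[H_tW^{1/r}S_t^{1/s}\big]\le\|W^{1/r}\|_p\,\|H_tS_t^{1/s}\|_q.
$$
By Proposition 3.1, $\mathbb E[H(F-\mathbb EF)]\le C_{s,\varepsilon}p^{1/s}\|W^{1/r}\|_p$. For non-constant $F$, take $H$ proportional to $(F-\mathbb EF)_+^{p-1}+\theta$ and let $\theta\downarrow0$. This proves (4.1) for the positive part, and the negative part follows by passing to $-F$.

To obtain (4.2), add the $p$-th powers of the two bounds and use $y^{p/r}+z^{p/r}\le(y+z)^{p/r}$. The estimate $C_{s,\varepsilon}\le3s$ follows from $2.9+0.8s\le3^s$. ∎

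**Remark 4.2.** For $r=2$ and $\varepsilon=1$ we obtain (1.2). For $r=2$ and $\varepsilon=1/32$ the constant is $\sqrt{5p/2}<\sqrt{2\kappa p}$. Since $a,b\ge1$, every choice of $\rho$ then improves all three inequalities of [9, Theorem 4.1].

The simplest density field is constant on the region where a new point can change $F$. Suppose that, for some $\lambda\in(0,\infty]$,
$$
\mu\{x:D_xF\ne0\}\le\lambda\quad\text{almost surely.}\tag{4.3}
$$
The region may be random, and (4.3) always holds with $\lambda=\mu(\mathbb X)$.

**Corollary 4.3 (Unweighted moment bounds).** *If $F\in L^1$ satisfies (4.3), then for $p\ge2$, $r\in(1,2]$ and $s=r/(r-1)$,*
$$
\|(F-\mathbb EF)_+\|_p\le C_{s,1}\,k_p(\lambda)^{1/s}\,\big\|V_r^+[1,1]^{1/r}\big\|_p.
$$

*Proof.* Take $\varepsilon=1$ and $\rho(x,\xi)=\lambda^{-1}\mathbf 1\{D_xf(\xi)\ne0\}$. Wherever the difference is non-zero, $a\ge b=\ell_p(p/\lambda)$. ∎

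**Corollary 4.4 (Concentration bounds).** *Let $F\ge0$ be integrable and let $t>0$.*

*(i) Let $p\ge2$ and let $\psi:[0,\infty)\to[0,\infty)$ be continuous, concave and non-decreasing. Suppose that $V_\rho^+\le\psi(F)^2$ almost surely for some density field $\rho$, and that $134\,p\,\psi(\mathbb EF+t)^2\le t^2$. Then $\mathbb P(F\ge\mathbb EF+t)\le e^{-p}$.*

*(ii) Suppose that (4.3) holds and that $V^+\le LF^\alpha$ almost surely, where $L>0$ and $\alpha\in[0,2)$. If $z:=t^2/\big(134L(\mathbb EF+t)^\alpha\big)\ge2$, then*
$$
\mathbb P(F\ge\mathbb EF+t)\le\exp\big\{-z\big(1+\log(1+z/\lambda)\big)\big\}.
$$

*Proof.* (i) Let $F_M=F\wedge M$. For $y>0$ and $y'\ge0$ one has
$$
(y\wedge M-y'\wedge M)_+\le\frac{y\wedge M}{y}\,(y-y')_+.
$$
Since $\psi(y)/y$ is non-increasing, the assumption on $V^+_\rho$ passes to $F_M$. Put $Y=\|(F_M-\mathbb EF_M)_+\|_p<\infty$.

The function $\psi$ is an infimum of affine functions with non-negative coefficients. Hence $\|\psi(F_M)\|_p\le\psi(\|F_M\|_p)$, and (1.2) yields
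$$
Y\le\sqrt{18p}\,\psi(\mathbb EF+Y)\le\sqrt{18p}\,\psi(\mathbb EF+t)\max\{1,Y/t\}\le e^{-1}\max\{t,Y\},
$$
because $18e^2<134$. Thus $Y\le t/e$. Let $M\to\infty$ and apply Markov's inequality.

(ii) The definition of $k_p$ shows that
$$
k_p(\lambda)\le z\qquad\text{whenever}\quad2\le z\le p\le z\big(1+\log(1+z/\lambda)\big).\tag{4.4}
$$
Apply (i) with the largest such $p$, with $\rho$ from the previous proof, and with $\psi(y)^2=Ly^\alpha/\ell_p(p/\lambda)$. ∎

**Remark 4.5.** For self-bounding functionals, [2, 3, 9] give an exponent of order $t^{2-\alpha}$ as $t\to\infty$. If $\lambda<\infty$, part (ii) gives $t^{2-\alpha}\log t$. This order is attained by $F=\eta(B)^{1/(2-\alpha)}$ with $0<\mu(B)<\infty$.

## 5 Optimality of the moment bounds

### 5.1 Best constants and best weights

**Lemma 5.1 (Poisson moments).** *Let $N$ be Poisson distributed with mean $\lambda\in(0,\infty)$. Let $p\ge2$, $r\in(1,2]$ and $s=r/(r-1)$.*

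*(a) If $\lambda\ge p$, then $\|(N-\lambda)_\pm\|_p\ge c\sqrt{p\lambda}$.*

*(b) If $\lambda\le p$ or $r=2$, then $\|(N-\lambda)_+\|_p\ge c\,k_p(\lambda)^{1/s}\|N^{1/r}\|_p$.*

*Proof.* (a) For $n\ge1$, the bounds $n!\le e\sqrt n(n/e)^n$ and $\log z\le z-1$ give
$$
\mathbb P(N=n)\ge(e\sqrt n)^{-1}e^{-(n-\lambda)^2/\lambda}.
$$
Put $w=\sqrt{p\lambda}\in[2,\lambda]$. For either sign, at least $w/4$ integers $n$ satisfy $w/4\le\pm(n-\lambda)\le3w/4$, and they lie in $[1,2\lambda]$. Their total probability is at least $e^{-p}/(4e)$, which proves (a).

(b) Let $Y=\|(N-\lambda)_+\|_p$. If $\lambda\ge p$ and $r=2$, then (a) gives $p\|\sqrt N\|_p^2\le p(\lambda+Y)\le CY^2$, as required.

Now let $\lambda\le p$. Then $Y\ge c\lambda$. For $\lambda\ge2$ this follows from (a) with exponent $\lambda$. For $\lambda<2$ it follows from $Y\ge\mathbb E(N-\lambda)_+=\mathbb E(N-\lambda)_-\ge\lambda e^{-\lambda}$. Consequently $\|N\|_p\le CY$, and since $N$ is integer-valued,
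$$
\|N^{1/r}\|_p\le\min\{\|N\|_p,\|N\|_p^{1/r}\}\le CY\max\{1,\|N\|_p\}^{-1/s}.
$$
It remains to bound $\|N\|_p$ from below when $k_p(\lambda)>1$. In that case $n=\lfloor k_p(\lambda)\rfloor$ satisfies
$$
\mathbb P(N=n)\ge e^{-p}(\lambda/p)^n\ge e^{-2p},\tag{5.1}
$$
so that $\|N\|_p\ge e^{-2}k_p(\lambda)/2$. ∎

Let $A_{p,r}(\mu)$ be the smallest $A$ such that $\|(F-\mathbb EF)_+\|_p\le A\|V_r^+[1,1]^{1/r}\|_p$ for all $F\in L^1$. Thus $A_{p,2}(\mu)$ is the best constant in (1.1) for the given intensity measure.

**Theorem 5.2 (Order of the best constant).** *For every $p\ge2$ and every $\sigma$-finite $\mu\ne0$,*
$$
c\sqrt{k_p(\mu(\mathbb X))}\le A_{p,2}(\mu)\le\sqrt{18\,k_p(\mu(\mathbb X))}.
$$
*If $\mu$ is non-atomic, then for all $r\in(1,2]$ and $s=r/(r-1)$,*
$$
c\,k_p(\mu(\mathbb X))^{1/s}\le A_{p,r}(\mu)\le3s\,k_p(\mu(\mathbb X))^{1/s}.
$$

*Proof.* The upper bounds follow from Corollary 4.3. For the lower bounds, apply Lemma 5.1(b) to $F=\eta(B)$, for which $V_r^+[1,1]=\eta(B)$. If $\mu(\mathbb X)\le p$, take $B=\mathbb X$. Otherwise take $B$ with $p\le\mu(B)<\infty$, and with $\mu(B)=p$ in the non-atomic case. Then $k_p(\mu(B))\ge p/2\ge k_p(\mu(\mathbb X))/2$. ∎

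**Remark 5.3.** The factor $s$ in Theorem 4.1 cannot be replaced by $o(s)$. Let $\mu(\mathbb X)=1$ and consider $F=\sum_{j\le\eta(\mathbb X)}1/j$, a functional discussed in [9, Remark 4.5]. Then $V_r^+[1,1]\le1$ and $\mathbb EF\le1$, while (5.1) gives $\|(F-\mathbb EF)_+\|_p\ge c\log p$ for large $p$. Now take $s=\log p$. A similar logarithm occurs in [1].

**Theorem 5.4 (Necessity of the weights).** *Let $p\ge2$ and let $a,b:\mathbb X\to(0,\infty)$ be deterministic measurable functions. Suppose that*
$$
\|(F-\mathbb EF)_+\|_p\le\sqrt p\,\big\|V_2^+[a,b]^{1/2}\big\|_p\qquad\text{for all }F\in L^1.
$$
*Then there is a deterministic density field $\rho$ such that $a\le C(1+p\rho)$ and $b\le C\ell_p(p\rho)$ $\mu$-almost everywhere.*

*Proof.* Let $u>0$ and let $B\subset\{b\ge u\}$ have measure $\lambda\in(0,\infty)$. Testing with $F=\eta(B)$ and using Lemma 5.1(b) gives $u\le C_0\ell_p(p/\lambda)$ with an absolute constant $C_0$. By $\sigma$-finiteness, $\beta:=b/C_0$ therefore satisfies $\beta\le p$ almost everywhere and
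$$
\mu\{\beta\ge j\}\le\frac p{e^{j-1}-1},\qquad j=2,3,\dots.
$$
Summing over $j$ gives $\int_{\{\beta\ge2\}}e^{\beta/2}\,d\mu\le C_1p$. Put $\rho_1=e^{\beta/2}\mathbf 1\{\beta\ge2\}/(2C_1p)$. Then $\int\rho_1\,d\mu\le1/2$ and $b\le C\ell_p(p\rho_1)$.

Next, if $\mu\{a\ge u\}>p$, choose $B\subset\{a\ge u\}$ with $p\le\mu(B)<\infty$. Testing with $F=-\eta(B)$ and using Lemma 5.1(a) gives $u\le C_2$. Hence $U:=\{a\ge2C_2\}$ has measure at most $p$.

Let $g=(a\wedge n)\mathbf 1_U$ and $F=-\int g\,d\eta$. Then $V_2^+[a,b]\le\int g\,d\mu$. On the event $\{\eta(U)=0\}$, which has probability at least $e^{-p}$, we have $F-\mathbb EF=\int g\,d\mu$. The assumption thus gives $\int g\,d\mu\le e^2p$, and letting $n\to\infty$ yields $\int_Ua\,d\mu\le e^2p$. So $\rho=\rho_1+a\mathbf 1_U/(2e^2p)$ has the required properties. ∎

### 5.2 A reverse inequality for finite chaos expansions

We say that $F\in L^2$ has **degree at most $m$** if its chaos components of order greater than $m$ vanish. Examples are multiple Wiener–Itô integrals of order $m$, and square-integrable U-statistics of order $m$ with integrable kernel [17].

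For a measurable function $g$ on $\mathbb X$ put
$$
|g|_{(p)}:=\max_{2\le j\le p,\ j\text{ even}}\ \frac1j\Big(\frac1p\int|g|^j\,d\mu\Big)^{1/j}.
$$
This norm is modelled on Latała's moment estimates for sums of independent random variables [14]. Given $F$, let $\tau(\xi):=|D_\cdot f(\xi)|_{(p)}$ and
$$
\rho_F(x,\xi):=\frac1p\sum_{2\le j\le p,\ j\text{ even}}\Big(\frac{|D_xf(\xi)|}{2j\,\tau(\xi)}\Big)^j,
$$
with $\rho_F=0$ if $\tau(\xi)\in\{0,\infty\}$. Since $\int\rho_F\,d\mu\le\sum_j2^{-j}\le1$, this is a density field.

**Theorem 5.5 (Two-sided moment bounds).** *Let $p\ge2$ and let $F\in L^p$ have degree at most $m$, where $m\geq1$. Then*
$$
\frac1{\sqrt{18}}\,\|F-\mathbb EF\|_p\le\sqrt p\,\big\|\sqrt{V_{\rho_F}}\big\|_p\le Cm^3\,\|F-\mathbb EF\|_p.
$$

*Proof.* The first inequality is (4.2). For the second we assume that $\mathbb EF=0$. Let $d_1\ge d_2\ge\dots$ be the non-increasing rearrangement of the numbers $|D_x^-F|$, $x\in\eta$. They are square-summable by (2.1). Put
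$$
K:=\sum_{i\le p}d_i+\sqrt p\Big(\sum_{i>p}d_i^2\Big)^{1/2},\qquad\Sigma:=\Big(\int|D_\cdot f(\eta)-D_\cdot f(\eta-\delta_y)|_{(p)}^p\,\eta(dy)\Big)^{1/p}.
$$

*Step 1: a pointwise bound.* Let $0<\tau(\xi)<\infty$ and $z=|D_xf(\xi)|/\tau(\xi)$. We claim that $b=\ell_p(p\rho_F)$ satisfies $b\ge\min\{p,z\}/(4e)$. This is clear if $z<4e$. Otherwise, let $j$ be the largest even integer not exceeding $\min\{p,z/(2e)\}$. Then $p\rho_F\ge e^j$, so $b\ge j$, which proves the claim.

Consequently, $\mu\otimes\mathbb P$-almost everywhere,
$$
\frac{(D_xF)^2}{b}\le\min\Big\{(D_xF)^2,\ 4e\Big(\tau(\eta)|D_xF|+\frac{(D_xF)^2}p\Big)\Big\}.
$$
We use this at the pairs $(x,\eta-\delta_x)$, $x\in\eta$, where $\tau(\eta-\delta_x)\le\tau(\eta)+\Sigma$. Take the second bound for the $\lfloor p\rfloor$ largest differences and the first bound for the others. Since also $\int(D_xF)^2\,d\mu\le4p\,\tau(\eta)^2$, we obtain
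$$
p\,V_{\rho_F}\le C\big(p^2\tau(\eta)^2+p(\tau(\eta)+\Sigma)K+K^2\big).
$$
By Hölder's inequality, the theorem follows once we show that
$$
\|K\|_p\le Cm^2\|F\|_p,\qquad p\|\tau(\eta)\|_p\le Cm^2\|F\|_p,\qquad p\|\Sigma\|_p\le Cm^4\|F\|_p.\tag{5.2}
$$

*Step 2: two facts about linear functionals.* Attach independent symmetric signs to the points of $\eta$ and of an independent copy $\eta'$. This gives decompositions $\eta=\eta_1+\eta_2$ and $\eta'=\eta_1'+\eta_2'$ into four independent Poisson processes of intensity $\mu/2$.

Hitczenko [10] proved that, for independent symmetric signs $\sigma_i$ and a non-increasing square-summable sequence $d_i\ge0$, the expression defining $K$ is at most $C\|\sum\sigma_id_i\|_p$. Conditioning on $\eta$, we get
$$
\|K\|_p\le C\|Y^-\|_p,\qquad Y^-:=\int D_x^-F\,(\eta_1-\eta_2)(dx).\tag{5.3}
$$

Next, let $g$ be a simple function with support of finite measure, and let $Y=\int g\,d(\eta_1'-\eta_2')$. The cumulants of $Y$ are $\kappa_j=\int g^j\,d\mu$ for even $j$ and zero for odd $j$. Fix an even $j\le p$ and put $l=\lfloor p/j\rfloor\ge p/(2j)$. In the moment–cumulant formula, keep only the partitions into $l$ blocks of size $j$. This gives
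$$
\|Y\|_p^{jl}\ge\mathbb EY^{jl}\ge\frac{(jl)!}{(j!)^l\,l!}\,\kappa_j^l\ge\Big(\frac{(l/e)^j\kappa_j}l\Big)^l.
$$
Hence $\kappa_j\le p\,(2ej\|Y\|_p/p)^j$, that is,
$$
p\,|g|_{(p)}\le2e\,\|Y\|_p.\tag{5.4}
$$

*Step 3: polynomials in finitely many counts.* Suppose that $F$ is a polynomial of degree at most $m$ in $\eta(B_1),\dots,\eta(B_n)$, where the $B_i$ are disjoint sets of finite measure. This step does not use $\mathbb EF=0$. We apply A. A. Markov's polynomial inequality to a noise parameter, a device used on the discrete cube, for example in [8].

Fix $i,j\in\{1,2\}$ and $u\in[0,1]$. Delete from $\eta$ each point of $\eta_i$ with probability $u$, and add each point of $\eta'_j$ with probability $u$, all independently. The new configuration has the law of $\eta$. Let $Q(u)$ be the conditional expectation of $f$ at this configuration, given the four processes. Then $\|Q(u)\|_p\le\|F\|_p$.

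The $k$-th moment of a binomial variable is a polynomial of degree at most $k$ in its success probability. So $Q$ is a polynomial of degree at most $m$ in $u$, and
$$
Q'(0)=Z_{ij}:=\int D_xF\,\eta_j'(dx)-\int D_x^-F\,\eta_i(dx).
$$
Markov's inequality states that $|P'(0)|\le2m^2\max_{[0,1]}|P|$ for real polynomials of degree at most $m$. By duality it extends to $L^p$-valued polynomials, whence $\|Z_{ij}\|_p\le2m^2\|F\|_p$.

Put $Y^+:=\int D_xF\,(\eta_1'-\eta_2')(dx)$. Since $Y^+=Z_{11}-Z_{12}$ and $Y^-=Z_{21}-Z_{11}$, we obtain
$$
\|Y^\pm\|_p\le4m^2\|F\|_p.\tag{5.5}
$$
The first bound in (5.2) now follows from (5.3). The second follows from (5.4), applied conditionally on $\eta$.

Because $\sum d_i^p\le(\sum d_i^2)^{p/2}\le\mathbb E[|Y^-|^p\mid\eta]$, the estimate (5.5) also gives
$$
\mathbb E\int|D_y^-F|^p\,\eta(dy)\le(4m^2)^p\,\mathbb E|F|^p.
$$
For fixed $\eta_1',\eta_2'$, the variable $Y^+$ is again a polynomial of degree at most $m$ in the $\eta(B_i)$. Applying the last inequality to it, we get
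$$
\mathbb E\int|D_y^-Y^+|^p\,\eta(dy)\le(4m^2)^{2p}\,\mathbb E|F|^p.
$$
Here $D_y^-Y^+$ is the integral of $D_\cdot f(\eta)-D_\cdot f(\eta-\delta_y)$ with respect to $\eta_1'-\eta_2'$. Thus (5.4) yields the third bound in (5.2).

*Step 4: approximation.* A general $F$ is measurable with respect to the counts in countably many sets of finite measure. Let $F_n$ be its conditional expectation given the counts in the atoms of the ring generated by the first $n$ of these sets. Then $F_n\to F$ in $L^2$ and $\|F_n\|_p\le\|F\|_p$.

Products of Charlier polynomials form an orthogonal basis for the functions of these counts, and a product of total degree $k$ lies in the $k$-th chaos. Hence $F_n$ is a polynomial of degree at most $m$, and Step 3 applies to it.

The first and second difference operators are $L^2$-bounded on functionals of degree at most $m$. Along a subsequence, the first and second differences of $F_n$, and by (2.1) also the associated variables $Y^-$, therefore converge almost everywhere to those of $F$. Finally, $\mathbb E\Sigma^p=\mathbb E\int|D_\cdot D_yF|_{(p)}^p\,\mu(dy)$ by (2.1). Fatou's lemma and (5.3) now give (5.2) for $F$. ∎

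## 6 An application to random geometric graphs

Let $\mu$ be a non-atomic measure on $\mathbb R^d$, possibly infinite, such that
$$
\Delta:=\sup_{x}\mu\big(B(x,1/2)\big)\in(0,\infty),
$$
where $B(x,u)$ is the closed ball of radius $u$ around $x$. The **random geometric graph** joins two points of $\eta$ if their distance is at most $1$. Fix a connected graph on $m\ge2$ vertices, and let $F$ be the number of its copies, not necessarily induced. In this section constants depend only on $d$ and $m$.

**Proposition 6.1 (Upper tail for subgraph counts).** *Assume that $\mathbb EF<\infty$ and put $\Theta(t):=t^{1/m}\big(1+\log(1+t^{1/m}/\Delta)\big)$. There is a constant $t_0\geq1$ such that, for all $t\ge\max\{\mathbb EF,t_0\}$,*
$$
e^{-C\Theta(t)}\le\mathbb P(F\ge\mathbb EF+t)\le e^{-c\min\{t,\Theta(t)\}}.
$$

*Proof.* Partition $\mathbb R^d$ into cubes of diameter $1$. A cube with $n\ge m$ points contains at least $\binom nm\ge(n/m)^m$ copies. For a configuration $\xi$ with $f(\xi)<\infty$, let $M(x,\xi)$ be the largest number of points in a cube meeting $B(x,m)$. Then
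$$
0\le D_xf(\xi)\le CM(x,\xi)^{m-1},\qquad M(x,\xi)\le m\max\{1,f(\xi)\}^{1/m}.
$$

Fix $p\ge2$ and put $\theta=(1+p/\Delta)^{-1/2}$ and $\ell=\ell_p(p/\Delta)$. Call a cube heavy if it contains at least $m\max\{1,\theta f(\xi)\}^{1/m}$ points of $\xi$. There are at most $1/\theta$ heavy cubes. Let $U(\xi)$ be the set of all $x$ for which $B(x,m)$ meets a heavy cube. Then $\mu(U(\xi))\le C_1\Delta/\theta$, so
$$
\rho(x,\xi):=\frac{\theta}{C_1\Delta}\,\mathbf 1\{x\in U(\xi)\}
$$
is a density field.

Let $x\in\eta$, and note that $f(\eta-\delta_x)\le F$. We distinguish two cases.

- If $x\notin U(\eta-\delta_x)$, then $D_x^-F\le C(1+(\theta F)^{1-1/m})$, and $\theta^{1-1/m}\le(1+p/\Delta)^{-1/4}\le4/\ell$.
- If $x\in U(\eta-\delta_x)$, then $D_x^-F\le C(1+F^{1-1/m})$. Moreover $b=\ell_p(p\theta/(C_1\Delta))\ge c\ell$, because $1+p\theta/\Delta\ge(1+p/\Delta)^{1/2}$.

In both cases $D_x^-F/b\le C(1+F^{1-1/m}/\ell)$. Since $\int D_x^-F\,\eta(dx)=mF$ and $D_xF\ge0$, it follows that
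$$
V_\rho^+\le C\big(F^{1/2}+\ell^{-1/2}F^{1-1/(2m)}\big)^2.
$$

For $t\ge\mathbb EF$, Corollary 4.4(i) therefore applies whenever $p\le c_1t$ and $k_p(\Delta)\le z:=c_1t^{1/m}$, with a small constant $c_1\le1$. Choose $t_0$ such that $z\ge2$ for $t\geq t_0$. By (4.4) we may take
$$
p=\min\big\{c_1t,\ z\big(1+\log(1+z/\Delta)\big)\big\},
$$
which proves the upper bound.

For the lower bound, choose a ball of radius $1/2$ with measure at least $\Delta/2$. If it contains at least $n=\lceil m(2t)^{1/m}\rceil$ points, then $F\ge2t\ge\mathbb EF+t$. Comparison with a Poisson variable of mean $\min\{n,\Delta/2\}$ shows that this event has probability at least $e^{-n}\min\{1,\Delta/(2n)\}^n\ge e^{-C\Theta(t)}$. ∎

The two exponents have the same order whenever $\Theta(t)\le t$, and in particular for all sufficiently large $t$. For general intensity measures, Bachmann and Peccati [3] (edge counts) and Bachmann and Reitzner [4] (subgraph counts) obtained the order $t^{1/m}$ from the unweighted $V^+$. The logarithm is known for edge counts on a torus from the finer asymptotics of Chatterjee and Harel [7], and as $t\to\infty$ for the U-statistics treated in [5]. Proposition 6.1 obtains it from a general moment inequality, with constants that do not depend on $\mu$.
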